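# Counting the Storage Functions of Constrained Optimization Dynamics with Differentiated Ports

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many smooth storage functions are needed to certify passivity of the projected primal-dual dynamics with differentiated port variables. Kosaraju et al. use $2^p$ of them for $p$ inequality constraints, and the function they assemble is discontinuous. We begin with the inequality subsystem. For affine, strictly feasible and nonredundant constraints, that function is its only storage function, up to a constant, on the states that can occur at positive times. We then treat the overall dynamics. If at some feasible point exactly $r$ inequality constraints are active and they are independent, every storage function has at least $2^r$ pieces of class $C^2$, however the pieces are selected. The bound persists for certificates of any finite gain that are nonnegative, vanish at equilibria and are differentiable inside each mode. Conversely, if the cost has a positive definite Hessian and at most $R$ of the convex constraints vanish at any point, we construct a continuously differentiable storage function with $2^R$ pieces. For an energy management problem with $N$ zones, the least number of pieces is exactly $4^N$ for the subsystem and $2^N$ for the overall dynamics.

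## 1 Introduction

The primal-dual gradient method [1] solves a convex program by running a dynamical system. In networks, power grids and buildings this system is coupled to others, so its input-output properties matter as much as its convergence. The squared distance to a saddle point is a smooth Lyapunov function [3], but it depends on the unknown optimum. A Krasovskii type function uses only velocities. With inequality constraints, however, the velocities of the multipliers switch.

In [2], the authors analyzed the projected dynamics with a Krasovskii function that changes with the set of active projections. In [4], Kosaraju, Chinde, Pasumarthy, Kelkar and Singh obtained passivity with differentiation at both ports, both for the inequality subsystem and for the overall dynamics. They remark that a storage function common to all modes is generally hard to find, and they assign one function to each of the $2^p$ modes, following [8]. The Lyapunov function in [5] is also discontinuous. The later theory of Krasovskii passivity [6, 7] assumes smooth dynamics and $C^1$ storage functions, and the optimization example in [6] has equality constraints only.

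Obstructions of a related kind are known for other systems. In [10], the authors gave examples separating continuous, Lipschitz and differentiable storage functions. In [11], the authors showed that stable switched linear systems of fixed size can require arbitrarily many quadratic pieces in a Lyapunov function. Both works use specially designed systems. We know of no earlier lower bound on the number of storage functions for primal-dual dynamics, and of no continuous storage function for the projected dynamics with these ports.

### Motivations and main contributions

One might hope to improve [4] by removing the jumps of the storage function, or by using fewer functions. We show how far each is possible for programs with $C^2$ data, convex constraints and a cost with positive definite Hessian.

- For the inequality subsystem, the jumps cannot be removed when the feasible set has a strictly feasible point and a boundary point. If the constraints are also affine and nonredundant, the storage function is unique up to a constant on all states that can occur at positive times (Proposition 3.2).
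- For the overall dynamics, a feasible point with exactly $r$ active, independent constraints forces $2^r$ pieces of class $C^2$. This holds for every such program, and no amount of strong convexity helps (Proposition 3.3).
- The jumps can be removed from the overall dynamics. If at most $R$ constraints vanish at a time, $2^R$ pieces suffice (Proposition 3.4).

For feasible affine inequalities in general position in $\mathbb R^n$, with no equalities, the least number of pieces is therefore exactly $2^{\min\{n,p\}}$. The count in [4] is then optimal for $p\le n$, and for $p>n$ it can be lowered to $2^n$ and no further.

We borrow three ideas. Bounding a storage function by nearly lossless motions is the method of available storage and required supply [12]. Our continuous storage function modifies Fukushima's regularized gap function [13]. Matching the derivative of a selection with that of one of its pieces is standard for piecewise differentiable functions [14].

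## 2 Preliminaries

### Primal-dual dynamics

Consider the problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad h(x)=0,\qquad g_i(x)\le 0,\quad i=1,\dots,p. \tag{1}
$$

Throughout, $f$ and the $g_i$ are $C^2$, the Hessian $\nabla^2f$ is positive definite, the $g_i$ are convex and $h$ is affine. Let $\mathcal L=f+\lambda^\top h+\mu^\top g$, with $\mu\ge0$. The *mode* is the set

$$
\sigma=\{i:\ \mu_i=0,\ g_i(x)\le0\}.
$$

The interconnected system of [4], with input $v$, is

$$
\dot x=-\nabla_x\mathcal L-v,\qquad \dot\lambda=h(x),\qquad
\dot\mu_i=\begin{cases}g_i(x),& i\notin\sigma,\\ 0,& i\in\sigma.\end{cases} \tag{2}
$$

The time constants of [4] are set to one. This is achieved by replacing $(x,v)$ with $(\tau_x^{1/2}x,\tau_x^{-1/2}v)$, and likewise for $(\lambda,h)$ and each $(\mu_i,g_i)$. The product $\dot v^\top\dot x$ is unchanged.

Since the port variable is $\dot v$, the value of $v$ is part of the state. We record it through the velocity $w=-\nabla_x\mathcal L-v$ and write $z=(x,w,\lambda,\mu)$. A *trajectory* is a Lipschitz curve $z(t)$ on a compact interval that satisfies (2) almost everywhere. An *equilibrium* is a state with $w=0$, $h=0$, $g\le0$ and $\mu^\top g=0$. Differentiating the first equation of (2) gives, almost everywhere,

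$$
-\dot v^\top w=\frac{d}{dt}\,\frac{|w|^2+|h|^2}{2}+\sum_{i\notin\sigma}g_i\dot g_i+w^\top\nabla_x^2\mathcal L\,w. \tag{3}
$$

### Storage functions and their pieces

A real function $W$ of the state is a *storage function* for a supply rate $s$ if

$$
W(z(t_1))-W(z(t_0))\le\int_{t_0}^{t_1}s\,dt \tag{4}
$$

along every trajectory. No sign or regularity is assumed unless stated. The storage functions that we construct are all nonnegative. Passivity of (2) refers to $s=-\dot v^\top w$.

We call $W$ a *mode-wise storage function* if (4) is required only along trajectories on which $\sigma$ is constant. Every storage function is one. So is the function assembled from multiple storage functions [4, 8, 9], each dissipative while its mode is active.

We say that $W$ *has $K$ pieces* if there are $C^2$ functions $F_1,\dots,F_K$ on the ambient Euclidean space such that

$$
W(z)\in\{F_1(z),\dots,F_K(z)\}\quad\text{for every state } z.
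$$

The rule that selects the piece is arbitrary and need not be related to $\sigma$.

## 3 Passivity based bounds for the optimization problem

### 3.1 Inequality constraints

The inequality subsystem of [4] is the last equation of (2), with $x$ replaced by a free Lipschitz input $u$. Its state is $(u,\mu)$, its output is $y=\sum_i\mu_i\nabla g_i(u)$, and its supply rate is $\dot u^\top\dot y$. In this subsection, feasibility refers to the inequalities alone. The storage functions of [4], for this subsystem and for (2), are

$$
S=\frac12\sum_{i\notin\sigma}g_i^2,\qquad \tilde S=\frac{|w|^2+|h|^2}{2}+S.
$$

Each has $2^p$ pieces.

We need an exact form of the passivity inequality in [4] that allows infinitely many switches. Along a trajectory on $[t_0,t_1]$, the set $O_i=\{t:i\notin\sigma(t)\}$ is relatively open. A *landing* of $\mu_i$ is a right endpoint of a component of $O_i$ that does not belong to $O_i$.

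**Proposition 3.1.** *Along every trajectory of the inequality subsystem,*

$$
\int_{t_0}^{t_1}\dot u^\top\dot y\,dt=\big[S\big]_{t_0}^{t_1}+\int_{t_0}^{t_1}\sum_i\mu_i\,\dot u^\top\nabla^2g_i\,\dot u\,dt+\frac12\sum_i\ \sum_{\text{landings } b\text{ of }\mu_i}g_i(u(b))^2. \tag{5}
$$

*In particular, $S$ is a storage function of the subsystem and $\tilde S$ is a storage function for passivity of (2).*

All propositions of this section are proved in the Appendix.

The last two terms of (5) are losses. A system with losses usually has many storage functions. For affine constraints, however, the input can avoid the losses altogether. Let $\mathcal X$ be the set of states in which each $i$ has $\mu_i>0$ or $g_i(u)\le0$. Every trajectory lies in $\mathcal X$ after its initial time, because $g_i(u(t))>0$ makes $\mu_i$ increase just before $t$.

**Proposition 3.2.** *Let $W$ be a storage function of the inequality subsystem, and suppose that $g_j(u_0)<0$ for all $j$.*

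*(i) If $g_i$ vanishes at some feasible point, then for every $\delta>0$,*

$$
W(u_0,\delta e_i)\ \ge\ W(u_0,0)+\tfrac12g_i(u_0)^2,
$$

*where $e_i$ is the $i$-th unit vector. Hence $W$ is discontinuous.*

*(ii) If the $g_i$ are affine and none is redundant, then $W-S$ is constant on $\mathcal X$.*

### 3.2 The overall optimization problem

After interconnection, the cost contributes the dissipation $w^\top\nabla^2f\,w$, and there is more freedom in the storage function. The next proposition, our main result, limits that freedom.

Call a feasible point $x_0$ of (1) a *corner of order $r$* if exactly $r$ of the $g_i$ vanish there, and their differentials are linearly independent on the tangent space of $\{h=0\}$. A corner need not be optimal for (1).

**Proposition 3.3.** *Suppose that (1) has a corner of order $r$. Let $W$ be a mode-wise storage function of (2) with $K$ pieces. Then*

$$
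K\ge2^r
$$

*in each of the following cases.*

*(a) The supply rate is $-\dot v^\top w+\rho|w|^2$ for some $\rho\in\mathbb R$.*

*(b) The supply rate is a quadratic form $s(\dot v,w)$, and some matrix $G$ satisfies $s(Gw,w)<0$ for all $w\neq0$. The function $W$ is nonnegative, vanishes at all equilibria, and is differentiable in $x$ at every state where each $i$ has $\mu_i>0$ or $g_i(x)<0$.*

Case (a) contains passivity and asks nothing more of $W$. Case (b) contains every finite gain estimate $s=\gamma^2|\dot v|^2-|w|^2$, by taking $G=0$. It also contains every shortage of input passivity $s=\nu|\dot v|^2-\dot v^\top w$, by taking a small positive multiple of the identity. Vanishing at equilibria is the normalization of equilibrium independent dissipativity in [6, Definition 2]. The differentiability condition holds if $W$ is $C^1$, or if the piece is selected by $\sigma$ as in [4].

The following construction gives the matching upper bound.

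**Proposition 3.4.** *Suppose that at most $R\ge1$ of the $g_i$ vanish at any point of $\mathbb R^n$. Then there is a function $V\ge0$ with $2^R$ pieces that has a locally Lipschitz gradient, vanishes exactly at the equilibria, and satisfies*

$$
\dot V\le-\dot v^\top w-\tfrac12w^\top\nabla^2f(x)\,w \tag{6}
$$

*almost everywhere along every trajectory of (2).*

Thus (2) always has a $C^1$ storage function common to all modes. By Proposition 3.3, it has no $C^2$ one if there is a corner of positive order.

**Corollary 3.5.** *Suppose that (1) is feasible and has no equality constraints. Let the $g_i$ be affine and in general position: any $\min\{n,p\}$ of their gradients are independent, and no $n+1$ of them have a common zero. Then the least number of pieces of a storage function for passivity of (2) is $2^{\min\{n,p\}}$.*

*Proof.* If $p\le n$, a common zero of the $g_i$ is a corner of order $p$. If $p>n$, the feasible polyhedron contains no line, so it has a vertex, which is a corner of order $n$. Apply Propositions 3.3 and 3.4 with $r=R=\min\{n,p\}$. ∎

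The differentiability condition in Proposition 3.3(b) cannot be dropped.

**Proposition 3.6.** *Let $n=p$, $f=\frac12|x|^2$ and $g_i=x_i$, with no equality constraints. For every integer $1\le B\le p$, the supply rate $25B|\dot v|^2-|w|^2$ has a nonnegative storage function that vanishes at all equilibria and has $B\,2^{\lceil p/B\rceil}$ quadratic pieces.*

For this program, $2p$ pieces certify the gain $5\sqrt p$, whereas passivity requires $2^p$.

**Remark 1.** These results count pieces, which is the relevant quantity when each piece is a separate unknown in a search for a certificate. They do not bound the cost of evaluation. The function $S$, for instance, is a sum of only $p$ terms.

## 4 Building energy management

Up to a constant in the cost, the social welfare problem of [4] for a building with $N$ zones is

$$
\begin{aligned}
&\underset{T,\,q}{\text{minimize}}&&\sum_{j=1}^N\gamma_j(T_j-T_j^{\rm ref})^2+\rho_1q^2+\rho_2q\\
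&\text{subject to}&&AT+b-q=0,\qquad T_j^{\min}\le T_j\le T_j^{\max}.
\end{aligned} \tag{7}
$$

Here $T$ is the vector of zone temperatures, $q$ is the scalar supply, $\gamma_j,\rho_1>0$ and $T_j^{\min}<T_j^{\max}$.

**Proposition 4.1.** *For (7), the least number of pieces of a storage function for passivity is $4^N$ for the inequality subsystem and $2^N$ for the overall dynamics.*

*Proof.* At most one bound per zone is active at any point. The point $T=T^{\max}$, $q=AT+b$ is a corner of order $N$, since $T$ is a free coordinate on the equality constraint. Propositions 3.3 and 3.4 give the value $2^N$.

For the subsystem, $S$ has $4^N$ pieces. Any storage function equals $S+c$ on $\mathcal X$, by Proposition 3.2(ii). The $2N$ polynomials $(T_j-T_j^{\min})^2$ and $(T_j-T_j^{\max})^2$ are linearly independent. Hence there is a strictly feasible $u$ at which the $4^N$ sums $\sum_{i\in I}g_i(u)^2$ are distinct.

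Fix $I$, set $\mu=\delta\sum_{i\in I}e_i$ and let $\delta\downarrow0$. One piece is used along a sequence of these states. By continuity, it takes the value $c+\frac12\sum_{i\in I}g_i(u)^2$ at $(u,0)$. Different sets $I$ therefore need different pieces. ∎

The table gives the values for the four-zone building simulated in [4].

| System | Pieces in [4] | Least possible | Regularity |
|---|---|---|---|
| Inequality subsystem | 256 | 256 | never continuous |
| Overall dynamics | 256 | 16 | $C^1$ possible, never $C^2$ |

## 5 Conclusions

Multiple storage functions are unavoidable for primal-dual dynamics with differentiated ports: a corner of order $r$ forces $2^r$ pieces of class $C^2$. The curvature of the cost is enough to remove the jumps and to reach this count whenever no more than $r$ constraints vanish together. We have not determined the exact count when more constraints vanish at an infeasible or degenerate point than at any corner. For finite gain certificates without the differentiability condition, we have only the upper bound of Proposition 3.6.

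## APPENDIX

### A. Proof of Proposition 3.1

Let $\chi(t)\ge0$ be Lipschitz and vanish whenever $g_i(u(t))=0$. Consider a component of $O_i$ with endpoints $a<b$. If $a\in O_i$, then $a=t_0$. Otherwise $\mu_i(a)=0$ and $g_i(u(a))\le0$. A strict inequality would give $\dot\mu_i=g_i<0$ just after $a$, contradicting $\mu_i\ge0$. So $g_i(u(a))=0$ and $\chi(a)=0$. Summing $\chi(b)-\chi(a)$ over the components gives

$$
\int_{O_i}\dot\chi\,dt=\big[1_{O_i}\chi\big]_{t_0}^{t_1}+\sum_{\text{landings } b}\chi(b). \tag{8}
$$

Almost everywhere,

$$
\dot u^\top\dot y=\sum_i1_{O_i}\,g_i\dot g_i+\sum_i\mu_i\,\dot u^\top\nabla^2g_i\,\dot u.
$$

Taking $\chi=g_i^2/2$ in (8) proves (5). Both losses are nonnegative, so $S$ is a storage function. The statement for $\tilde S$ follows from (3), (8) and $\nabla_x^2\mathcal L\succeq0$. ∎

### B. Proof of Proposition 3.2

**(i)** Let $\bar u$ be feasible with $g_i(\bar u)=0$. Put $u(\theta)=u_0+\theta(\bar u-u_0)$. By convexity, this point is strictly feasible for $0\le\theta<1$. Fix $\theta_1\in(0,1)$ and $M>0$. Starting from $(u_0,\delta e_i)$, let

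$$
\mu_i=\delta e^{-M\theta},\qquad \dot\theta=\frac{|g_i(u(\theta))|}{M\mu_i}.
$$

Then $\dot\mu_i=g_i$, the other multipliers stay at zero, and $\theta$ reaches $\theta_1$ in finite time. The curvature loss in (5) is at most a constant times

$$
\int\mu_i\dot\theta^2\,dt=\frac1M\int_0^{\theta_1}|g_i(u(\theta))|\,d\theta .
$$

Hold $u$ fixed until $\mu_i$ lands, and then return along the segment to $u_0$. By (4) and (5),

$$
W(u_0,0)-W(u_0,\delta e_i)\le-\tfrac12g_i(u_0)^2+O(1/M)+\tfrac12g_i(u(\theta_1))^2.
$$

Let $M\to\infty$ and then $\theta_1\to1$.

**(ii)** There is no curvature loss. Call a trajectory *lossless* if every landing of each $\mu_i$ occurs at $g_i=0$. By (4) and (5), $W-S$ does not increase along such a trajectory. It suffices to join $(u_0,0)$ and any $(u,\mu)\in\mathcal X$ by lossless trajectories in both directions.

Put $I=\{i:\mu_i>0\}$, so that $g_j(u)\le0$ for $j\notin I$. By nonredundancy, there is a point that violates constraint $i$ only. Moving it slightly towards $u_0$ gives $u_i$ with $g_i(u_i)>0$ and $g_j(u_i)<0$ for $j\ne i$. All moves below are along segments at constant speed.

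*From $(u_0,0)$ to $(u,\mu)$.* Let excursion $i$ go from $u_0$ to $u_i$, wait there, and return. If $\mu_i$ starts at zero and the wait is long enough, then $\mu_i$ has no landing and ends at a value $c_{ii}>0$. For $j\ne i$, the function $g_j$ is negative throughout, with integral $-c_{ji}<0$. Stretching time by a factor $T_i>0$ multiplies these numbers by $T_i$.

Perform the excursions $i\in I$ in increasing order. For any positive targets $\mu_j'$, the triangular system

$$
T_jc_{jj}-\sum_{i\in I,\ i>j}T_ic_{ji}=\mu_j',\qquad j\in I,
$$

has a positive solution. After its own excursion, $\mu_j$ decreases to $\mu_j'>0$, so it never lands.

Finish by moving from $u_0$ to $u$ in time $\varepsilon$, having chosen $\mu_j'=\mu_j-\frac\varepsilon2(g_j(u_0)+g_j(u))$. For small $\varepsilon$, the multipliers in $I$ stay positive on this move and the others stay at zero. The final state is $(u,\mu)$.

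*From $(u,\mu)$ to $(u_0,0)$.* We use induction on $|I|$. If $I$ is empty, then $u$ is feasible and we move straight to $u_0$.

Otherwise, choose a strictly feasible $u'$ at which the ratios $\mu_j/|g_j(u')|$, $j\in I$, are distinct. This is possible because no $g_j$ is a positive multiple of another. Let $i$ have the smallest ratio, and let $\bar u$ be the zero of $g_i$ on the segment $[u_0,u_i]$.

Move to $u'$ in time $\varepsilon$, wait for a time $t$, and move to $\bar u$ in time $\varepsilon$. Choose $t=\mu_i/|g_i(u')|+O(\varepsilon)$ so that $\mu_i$ reaches zero exactly at the end. For small $\varepsilon$, the other multipliers in $I$ stay positive and those outside $I$ stay at zero. The only landing occurs at $g_i=0$. The final state is in $\mathcal X$ and has one positive multiplier fewer. ∎

### C. Proof of Proposition 3.3

Assume $r\ge1$, and number the constraints that vanish at the corner $x_0$ by $1,\dots,r$. Apply the inverse function theorem on a suitable $r$-dimensional affine subspace of $\{h=0\}$. It gives $\delta>0$ and a $C^2$ map $X$, defined near $[-\delta,\delta]^r$, with

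$$
X(0)=x_0,\qquad h(X(\xi))=0,\qquad g_i(X(\xi))=\xi_i\ \ (i\le r),\qquad g_i(X(\xi))<0\ \ (i>r).
$$

For $\mu\in\mathbb R^r$, padded with zeros, put $z(\xi,\mu)=(X(\xi),0,0,\mu)$. Let $\phi_k=F_k\circ z$, and let $Q_k$ be the Hessian of $\phi_k$ in $\xi$ at $(\xi,\mu)=(0,0)$.

We prove that for every $I\subseteq\{1,\dots,r\}$, some $Q_k$ has its nonzero rows exactly at the indices in $I$. This gives $K\ge2^r$.

Fix $I$ and let $J=\{1,\dots,r\}\setminus I$. Set $\mu_J=0$ and $\omega=(\xi_J,\mu_I)$. Write $W(\xi_I;\omega)$ and $\phi_k(\xi_I;\omega)$ for the values at $z(\xi,\mu)$, and $\nabla_I$ for differentiation in $\xi_I$. Let $\Omega=(-\delta,0)^J\times(0,\delta)^I$, and let $\mathbf 1\in\mathbb R^I$ be the vector of ones.

**Claim.** There are constants $c$ and $M$ such that, for every $\omega\in\Omega$, some $k$ and some $d\in\mathbb R^I$ with $|d|\le M$ satisfy

$$
\phi_k(0;\omega)=c,\qquad \nabla_I\phi_k(0;\omega)=0,\qquad \nabla_I^2\phi_k(0;\omega)\,d=\mathbf 1. \tag{9}
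$$

For empty $I$, only the first equation is present.

**Step 1: the claim implies the bound.** Let $\Omega_k$ be the set of $\omega\in\Omega$ for which (9) holds with index $k$ and some $|d|\le M$. These finitely many sets are relatively closed and cover $\Omega$. Hence their interiors have a dense union, and one $\Omega_k$ has interior points tending to $0$.

Near such a point, the first two equations of (9) hold identically in $\omega$. Differentiate the first twice in $\xi_J$ and the second once. The $JJ$ and $IJ$ blocks of the Hessian of $\phi_k$ in $\xi$ then vanish there.

Pass to the limit $\omega\to0$, along a subsequence on which $d$ converges. The rows of $Q_k$ in $J$ are zero, and $(Q_k)_{II}\,d=\mathbf 1$. So every row in $I$ is nonzero, as required.

**Step 2: the claim in case (a).** Take a smooth path $\xi(t)$ in the cube with $\xi_J<0$ and with $\dot\xi=0$ at both ends. Put $x=X(\xi)$, $\lambda=0$ and $\dot\mu_I=\xi_I$, with the other multipliers zero. If $\mu_I$ stays positive, this is a trajectory of constant mode for the input $v=-\dot x-\nabla_x\mathcal L$. By (3), its total supply is

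$$
\Big[\tfrac12|\xi_I|^2\Big]_{t_0}^{t_1}+\int_{t_0}^{t_1}\big(w^\top\nabla_x^2\mathcal L\,w+\rho|w|^2\big)\,dt. \tag{10}
$$

For bounded multipliers, the integral is $O\big(\int|\dot\xi|^2dt\big)$. Fix a smooth $\beta:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$.

Let $\omega$ and $\omega'$ lie in $(-\delta,0)^J\times(0,\infty)^I$. On $[0,T]$, with $T$ large, take

$$
\omega(t)=\omega+\beta(t/T)(\omega'-\omega),\qquad \xi_I(t)=\dot\mu_I(t).
$$

The supply (10) is $O(1/T)$, so $W(0;\omega')\le W(0;\omega)$. Exchanging the two points shows that $W(0;\omega)$ is a constant $c$.

Next fix $\omega$ and a small $\xi_I\ne0$. Let $T=\min_{i\in I}\mu_i/(2|\xi_I|)$. Keep $\xi_J$ fixed and use the two paths $\beta(t/T)\xi_I$ and $(1-\beta(t/T))\xi_I$. Choose the multipliers so that the first path ends at $z(\xi,\mu)$ and the second starts there.

On either path, each $\mu_i$ with $i\in I$ changes by at most half its value, so it stays positive. At the other end of each path, $W=c$. Moreover, $\int|\dot\xi|^2dt=O(|\xi_I|^2/T)=O(|\xi_I|^3)$. Applying (4) and (10) to both paths gives, for fixed $\omega$,

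$$
W(\xi_I;\omega)=c+\tfrac12|\xi_I|^2+O(|\xi_I|^3). \tag{11}
$$

For each $e\in\mathbb R^I$, some piece agrees with $W(te;\omega)$ along a sequence $t\downarrow0$. By (11) and Taylor's formula, it satisfies

$$
\phi_k(0;\omega)=c,\qquad e^\top\nabla_I\phi_k(0;\omega)=0,\qquad e^\top\nabla_I^2\phi_k(0;\omega)\,e=|e|^2 .
$$

Finitely many proper algebraic subsets cannot cover $\mathbb R^I$, so one $k$ satisfies these equations for all $e$. Its gradient is zero and its Hessian is the identity. This is (9) with $d=\mathbf 1$.

**Step 3: quadratic growth in case (b).** The states with $\xi_I=0$ and $\omega\in\Omega$ are equilibria, so $W(0;\omega)=0$. We show that there is $c_1>0$, independent of $\omega\in\Omega$, such that

$$
W(\xi_I;\omega)\ge c_1|\xi_I|^2 \tag{12}
$$

on a ball around $\xi_I=0$. The radius of the ball may depend on $\omega$.

Start at $z(\xi,\mu)$ and apply $v(t)=v(0)+G(x(t)-x(0))$. With the mode held fixed, (2) is then a $C^1$ differential equation, and its solution is constant if $\xi_I=0$. By continuous dependence, for small $\xi_I$ the solution on $[0,1]$ keeps $\mu_I>0$ and $g_j<0$ for all $j\notin I$. It is therefore a trajectory of constant mode. It also stays in a compact set that does not depend on $\omega$.

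Writing $Dh$ and $Dg_I$ for the Jacobians, we have

$$
\dot w=-(\nabla_x^2\mathcal L+G)w-Dh^\top h-Dg_I^\top g_I,\qquad \dot h=Dh\,w,\qquad \dot g_I=Dg_I\,w.
$$

This is a linear system in $(w,h,g_I)$ with uniformly bounded coefficients and initial value $(0,0,\xi_I)$. The solution differs from its initial value by $O(t|\xi_I|)$. Substituting this in the first equation gives, uniformly in $\omega$,

$$
w(t)=-t\,Dg_I(X(\xi))^\top\xi_I+O(t^2|\xi_I|).
$$

The gradients of $g_1,\dots,g_r$ are independent on the compact set $X([-\delta,\delta]^r)$. So there are uniform constants $c_2,t_2>0$ with $|w(t)|\ge c_2t|\xi_I|$ on $[0,t_2]$. The supply rate is $s(Gw,w)\le-c_3|w|^2$ for some $c_3>0$. Since $W\ge0$, inequality (4) on $[0,t_2]$ gives (12).

**Step 4: the claim in case (b).** Fix $\omega$. The function $W(\cdot\,;\omega)$ is differentiable on a small closed ball on which (12) holds. Let $\xi^\varepsilon$ minimize $W(\xi_I;\omega)-\varepsilon\mathbf 1^\top\xi_I$ on that ball. Comparison with $\xi_I=0$ gives $|\xi^\varepsilon|\le M\varepsilon$, where $M=\sqrt r/c_1$. For small $\varepsilon>0$ the minimizer is interior, so

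$$
\nabla_IW(\xi^\varepsilon;\omega)=\varepsilon\mathbf 1 .
$$

Some piece has the same value and gradient as $W(\cdot\,;\omega)$ at $\xi^\varepsilon$. Indeed, along each ray from $\xi^\varepsilon$, some piece agrees with $W$ on a sequence tending to $\xi^\varepsilon$. That piece has the same value and the same derivative in that direction. Finitely many proper subspaces cannot cover $\mathbb R^I$, so one piece works for all directions.

Choose a sequence $\varepsilon\downarrow0$ along which this piece $\phi_k$ is fixed and $\xi^\varepsilon/\varepsilon\to d$. Continuity gives $\phi_k(0;\omega)=0$ and $\nabla_I\phi_k(0;\omega)=0$. Dividing $\nabla_I\phi_k(\xi^\varepsilon;\omega)=\varepsilon\mathbf 1$ by $\varepsilon$ and passing to the limit gives the last equation of (9). ∎

### D. Proof of Proposition 3.4

**Step 1: the function.** We may assume $R\le p$. If $R<p$, let $\delta(x)$ be the $(R+1)$-th smallest of the numbers $|g_i(x)|$. If $R=p$, let $\delta=1$. Then $\delta$ is positive and continuous, and at each point at most $R$ indices have $|g_i|<\delta$.

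Choose smooth functions $\chi_i:\mathbb R^n\to[0,1]$ equal to $1$ on $\{|g_i|\le\delta/4\}$ and to $0$ on $\{|g_i|\ge\delta/2\}$. For a smooth function $k(x)>0$, fixed below, define

$$
d_i=\max\{0,-g_i-k\mu_i\},\qquad \psi_i=\chi_i\frac{d_i^2}{2}+(1-\chi_i)\frac{d_i^3}{2|g_i|},
$$

$$
V=\frac{|w|^2+|h|^2}{2}+\sum_{i=1}^p\Big(\frac{g_i^2}{2}-\psi_i\Big).
$$

The second term of $\psi_i$ is taken to be zero near $\{g_i=0\}$, and it is $C^2$. Hence $V$ has a locally Lipschitz gradient.

For $\mu_i\ge0$, we have $0\le\psi_i\le g_i^2/2$. Equality on the right holds exactly when $g_i=0$, or when $g_i<0$ and $\mu_i=0$. So $V\ge0$, and $V$ vanishes exactly at the equilibria.

**Step 2: the dissipation inequality.** Consider an interior time at which the trajectory is differentiable and satisfies (2). If $i\in\sigma$, the nonnegative function $g_i^2/2-\psi_i$ is zero, so its derivative is zero. If $d_i=0$, then $\dot\psi_i=0$ for the same reason. By (3),

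$$
\dot V=-\dot v^\top w-w^\top\nabla_x^2\mathcal L\,w-\sum_{i\notin\sigma,\ d_i>0}\dot\psi_i. \tag{13}
$$

Fix an index in the last sum and drop it from the notation. Put

$$
a=-g>0,\qquad \theta=d/a\in(0,1],\qquad \Theta=\chi\theta+\tfrac32(1-\chi)\theta^2\in[\theta^2,\tfrac32].
$$

As a function of $(d,a,\chi)$, the term $\psi$ satisfies

$$
\partial_d\psi=a\Theta,\qquad |\partial_a\psi|\le\tfrac12a\Theta,\qquad |\partial_\chi\psi|\le\tfrac12a^2\Theta.
$$

Since $\dot\mu=-a$, we have $\dot d=ka-(\nabla g+\mu\nabla k)^\top w$. With $E=\frac32|\nabla g|+\mu|\nabla k|+\frac12a|\nabla\chi|$, it follows that

$$
\dot\psi\ \ge\ a\Theta\,(ka-E|w|)\ \ge\ -\frac{3E^2}{8k}|w|^2 .
$$

Write $k=\ell^{-2}$. The condition $d>0$ gives $\mu<a\ell^2$, and therefore

$$
\frac{E}{\sqrt k}\le\ell\Big(\tfrac32|\nabla g|+\tfrac12|g|\,|\nabla\chi|\Big)+2|g|\,|\nabla\ell|. \tag{14}
$$

For any positive continuous function $e$ on $\mathbb R^n$, there is a smooth $\ell>0$ with $\ell+|\nabla\ell|\le e$. To obtain it, take a smooth, locally finite, compactly supported partition of unity $(\zeta_j)_{j\ge1}$. Set $\ell=\sum_j\varepsilon_j\zeta_j$, with $\varepsilon_j>0$ so small that $\varepsilon_j(\zeta_j+|\nabla\zeta_j|)\le2^{-j}e$.

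Let $\alpha(x)>0$ be the least eigenvalue of $\nabla^2f(x)$. Choose $\ell$ so that the right side of (14) is at most $\sqrt{\alpha/p}$ for every index. The last term of (13) is then at most $\frac38\alpha|w|^2$. Together with $\nabla_x^2\mathcal L\succeq\nabla^2f$, this proves (6).

**Step 3: the number of pieces.** We have $V=F-\frac12\sum_i\chi_id_i^2$ with $F\in C^2$. We let the $p$ terms of this sum share $R$ binary switches. Define continuous functions

$$
t_i=\min\{1,\max\{0,2-2|g_i|/\delta\}\},\qquad P_0=0,\qquad P_i=\frac{R\,(t_1+\dots+t_i)}{\max\{1,\,t_1+\dots+t_p\}}.
$$

At most $R$ of the $t_i$ are positive at any point, and $t_i=1$ wherever $\chi_i\ne0$. For $c=1,\dots,R$, let

$$
U_{ic}=\{x:\ P_{i-1}(x)<c-\tfrac12<P_i(x)\}.
$$

These sets are open, and for fixed $c$ they are pairwise disjoint.

For fixed $i$ they cover the closed set $\{t_i=1\}$. To see this, suppose $t_i=1$. If $\sum_jt_j<R$, the interval $(P_{i-1},P_i)\subseteq(0,R)$ has length greater than one, so it contains a half-integer. If $\sum_jt_j=R$, every $t_j$ is $0$ or $1$, and the interval is $(c-1,c)$ for some $c$.

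Shrinking this finite open cover, we obtain smooth functions $\eta_{ic}$ that vanish outside $U_{ic}$, such that at each point of $\{t_i=1\}$ at least one $\eta_{ic}$ equals $1$. For $b\in\{0,1\}^R$, define the $C^2$ function

$$
F_b=F-\frac12\sum_{c=1}^Rb_c\sum_{i=1}^p\eta_{ic}\,\chi_i\,(g_i+k\mu_i)^2 .
$$

At a given state, choose for each $i$ with $\chi_id_i\ne0$ an index $c(i)$ with $\eta_{i,c(i)}=1$. By disjointness, $\eta_{j,c(i)}=0$ there for $j\ne i$, and the indices $c(i)$ are distinct. Set $b_c=1$ for exactly these indices. Then $V=F_b$ at that state, so $V$ has $2^R$ pieces. ∎

### E. Proof of Proposition 3.6

Here $\dot x_i=w_i$ and $\dot w_i=-w_i-\dot\mu_i-\dot v_i$. Put

$$
\chi_i=\max\{0,\,x_i^2+\tfrac12x_iw_i\},\qquad q_i=w_i^2+1_{\{i\notin\sigma\}}\chi_i.
$$

By (8), the increment of $q_i$ on any interval is at most the integral of $D_i=2w_i\dot w_i+1_{O_i}\dot\chi_i$. We estimate $D_i$ almost everywhere, dropping the index.

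If $i\in\sigma$ or $\chi=0$, then $q=w^2$ and $|\dot\mu|\le|w|/2$. The term $1_{O_i}\dot\chi$ vanishes almost everywhere on this set. Hence $D\le-q+2\sqrt q\,|\dot v|$.

Otherwise $q=w^2+\frac12xw+x^2$ and

$$
D=-\tfrac32w^2-\tfrac12xw-\tfrac12x^2-(2w+\tfrac12x)\dot v\ \le\ -\tfrac25q+2\sqrt q\,|\dot v|.
$$

The inequality uses $11w^2+3xw+x^2\ge0$ and $(2w+x/2)^2\le4q$. In both cases, $D_i\le5\dot v_i^2-q_i/5$.

Split the indices into $B$ groups of size at most $\lceil p/B\rceil$. Let $M_j$ be the sum of the $q_i$ in group $j$, and let $M=\max_jM_j$. On a given trajectory there is a constant $C$ for which every $M_j-Ct$ is nonincreasing. The same then holds for $M-Ct$. So $M$ is differentiable almost everywhere, and its increments are at most the integrals of its derivative.

At almost every time, $\dot M=\dot M_j$ for any maximizing $j$. Hence $\dot M\le5|\dot v|^2-M/5$. Since $|w|^2\le BM$, the function $W=5BM$ satisfies (4) with supply rate $25B|\dot v|^2-|w|^2$. It is nonnegative and vanishes at the equilibria. Each $q_i$ equals one of two quadratic forms, so $W$ has at most $B\,2^{\lceil p/B\rceil}$ quadratic pieces. ∎
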